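# RUNAWAY OF WEIGHTED SUBSPACE RULES FOR ON-LINE PCA UNDER BOUNDED NONSTATIONARY INPUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The generalized weighted subspace (GWS) rule and its normalized version (GNWS) track $K\ge2$ principal components and contain a free exponent $p$. They preserve orthogonality only when $p=1$. We ask how far a bounded nonstationary input can drive them otherwise, and study the question for their averaged differential equations. The squared norm of the estimate grows at most linearly in time, and we say that a rule *runs away* if some input attains this rate.

For $K\ge7$, the GWS rule runs away for every $p\neq1$ and all distinct weights. For $K\ge3$, the GNWS rule is free of runaway for all weights exactly when $p=1$ or $p\ge3/2$. We decide whether some weights permit runaway for both rules and every $(p,K)$, except for GWS with $p=2$ and $4\le K\le6$. Finally, in two dimensions, a source that rotates ever more slowly is enough to make Oja's weighted rule unbounded.

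## 1. INTRODUCTION

On-line principal component analysis (PCA) follows the leading eigenvectors of a correlation matrix $R=E[xx^T]$, $x\in\mathbb R^N$, by small updates of an $N\times K$ matrix $W$. Individual eigenvectors are separated by a diagonal weight matrix $D$ with distinct positive entries. Throughout, $2\le K\le N$.

Tanaka [1, 2] placed the weighted rules of Oja *et al.* [3] and Xu [4] in two families with a real parameter $p$. With $B=D^{-1}$ and $\Gamma=D^{1-p}$, their averaged equations are as follows.

- GWS rule:
$$\dot W=(RWB-WW^TRW)\,\Gamma. \tag{1}$$
- GNWS rule:
$$\dot W=(2RWB-WW^TRW-RWW^TW)\,\Gamma. \tag{2}$$

Oja's weighted rule is (1) with $p=0$, and Xu's rules have $p=1$. For a constant $R\succ0$ with distinct eigenvalues, the ordered principal components are stable for every $p$. However, the manifold $S=\{W:W^TW=D^{-1}\}$ is invariant only for $p=1$. The simulations in [1] measure the departure from $S$ by
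$$\eta=\|D^{1/2}W^TWD^{1/2}-I\|^2,$$
where $\|\cdot\|$ is the Frobenius norm.

Much is known about flows that do preserve $S$. For $p=1$, (1) is a rescaling of the Oja–Brockett flow. Its global convergence was proved in [5], and Yoshizawa [6] studies time-dependent coefficients that pass through an eigenvalue collision. For the unweighted flow, Tsuzuki and Ohki [7] prove attraction to orthonormality after a spectral shift, and Ohki [8] treats bounded time-varying matrices. We know of no corresponding worst-case result for $p\ne1$. Is the loss of orthogonality then a bounded error, or can it accumulate?

An *input* is a measurable function $R(t)\succeq0$ with $\operatorname{tr}R(t)\le1$. For given $p$ and $D$, a rule *runs away* if, for some input, some solution has $\limsup_{t\to\infty}\|W(t)\|^2/t>0$. We prove that the exponents for which no $D$ permits runaway are the following.

| $K$ | GWS | GNWS |
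|---|---|---|
| $2$ | $p\ge1$ | $p\ge1$ |
| $3$ | $p=1$ or $p=2$ | $p=1$ or $p\ge3/2$ |
| $4,5,6$ | $p=1$ ($p=2$ undecided) | $p=1$ or $p\ge3/2$ |
| $\ge7$ | $p=1$ | $p=1$ or $p\ge3/2$ |

We first reduce both rules to one linear equation for the Gram matrix. We then construct inputs that cause runaway and prove the converse statements. An example with a rotating source follows. All results concern the differential equations (1) and (2).

## 2. THE GENERALIZED RULES AND THEIR RUNAWAY

Put $r=p-1$ and $A=\Gamma^{-1}$. The diagonal entries of $B$, $\Gamma$ and $A$ are $b_i$, $\gamma_i=b_i^r$ and $a_i=b_i^{-r}$, and $\bar b=\max b_i$. The columns of $W$ may be relabeled freely. The letter $c$ denotes positive constants that may depend on $N,p,D,W(0)$.

We begin with the largest possible growth.

**Theorem 1** *For either rule and every input, all solutions exist for $t\ge0$, and $\|W(t)\|^2=O(t)$. If $R(t)\succeq\epsilon I$ for all $t$, then $\limsup_{t\to\infty}\eta(t)=O(1/\epsilon)$.*

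*Proof.* Let $Z=WW^T$, with $\nu=1$ for GWS and $\nu=2$ for GNWS. Then
$$\frac d{dt}\operatorname{tr}(WAW^T)=2\nu\operatorname{tr}[R(WBW^T-Z^2)]\le\nu\,[\bar b^2-\operatorname{tr}(RZ^2)], \tag{3}$$
because $2WBW^T\preceq2\bar bZ\preceq\bar b^2I+Z^2$. Both claims follow, the second from $\operatorname{tr}(RZ^2)\ge c\epsilon[\operatorname{tr}(WAW^T)]^2$. ∎

Let $G=W^TW$ and $\hat H=W^TRW$. Define $X$, $H$, $C$, $M=(m_{ij})$ and $Q=(q_{ij})$ by the following table.

| | $X$ | $H$ | $C$ | $m_{ij}$ | $q_{ij}$ |
|---|---|---|---|---|---|
| GWS | $A^{1/2}GA^{1/2}$ | $\Gamma^{1/2}\hat H\Gamma^{1/2}$ | $AB$ | $1$ | $-(a_i-a_j)(b_i-b_j)$ |
| GNWS | $G$ | $\hat H$ | $B$ | $\gamma_i+\gamma_j$ | $(b_i-b_j)\frac{\gamma_i-\gamma_j}{\gamma_i+\gamma_j}$ |

Differentiation gives $\dot X=AHB+BHA-XH-HX$ for GWS, and
$$\dot X_{ij}=2(b_i\gamma_i+b_j\gamma_j)H_{ij}-m_{ij}(XH+HX)_{ij}$$
for GNWS. The error $E=X-C$, which vanishes exactly on $S$, therefore satisfies in both cases
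$$\dot E=M\circ(Q\circ H-EH-HE), \tag{4}$$
where $\circ$ is the entrywise product. The diagonal of $Q$ is zero, and its other entries have the sign of $p-1$.

Distances between errors are measured by $\|Y\|_*^2=\sum Y_{ij}^2/m_{ij}$. The difference $Y$ of two solutions of (4) with the same $H(t)\succeq0$ obeys
$$\frac d{dt}\|Y\|_*^2=-4\operatorname{tr}(YHY)\le0. \tag{5}$$
In particular, a constant $H\succ0$ drives every solution to the unique solution $E(H)$ of $EH+HE=Q\circ H$.

As long as $X\succ0$, we may treat $H$ as a free control. Given a piecewise constant $H(t)\succeq0$ and the corresponding $\hat H(t)$, substitute
$$R=WG^{-1}\hat HG^{-1}W^T+(I-WG^{-1}W^T) \tag{6}$$
into the rule. Then $W^TRW=\hat H$, so the Gram matrix follows (4), and $W$ exists while $X\succ0$. The eigenvalues of (6) are those of $G^{-1}\hat H$, together with $N-K$ ones. If $H$ is bounded and $X\succeq cI$, a constant rescaling of time makes the resulting $R(t)$ an input.

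### 2.1. Exponents That Permit Runaway

The main result shows when both bounds of Theorem 1 are attained.

**Theorem 2** *Consider any of the following cases.*

*(a) Either rule, $p<1$, and any $D$.*

*(b) GWS, $p>1$, $(K-2)p^2>16(p-1)$, and any $D$.*

*(c) $K\ge3$ and a suitable $D$, for GWS with $p>1$, $p\ne2$, or for GNWS with $1<p<3/2$.*

*Then, from every $W(0)$ of rank $K$, some input gives $\|W(t)\|^2\ge ct$. Moreover, for every sufficiently small $\epsilon>0$, some input with $R(t)\succeq\epsilon I$ gives $\liminf_{t\to\infty}\eta(t)\ge c/\epsilon$.*

Since $5p^2>16(p-1)$ for all $p$, cases (a) and (b) cover every GWS rule with $p\neq1$ and $K\ge7$. The initial matrix may lie on $S$.

The proof uses three lemmas.

**Lemma 1** *Let $H_\theta\succ0$, $0\le\theta\le1$, be a continuous path, and let $\kappa>0$. From any state within $\kappa$ of $E(H_0)$, a piecewise constant control with values on the path brings $E$ arbitrarily close to $E(H_1)$, while keeping it within $2\kappa$ of the curve $E(H_\theta)$.*

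*Proof.* Subdivide the path so that consecutive equilibria are within $\kappa$ of each other. Hold each value until the state is within $\kappa$ of its equilibrium, and hold the last value as long as needed. Now apply (5). ∎

Call $H\succ0$ *accessible* if such a path joins a diagonal matrix to $H$, with $C+E(H_\theta)\succ0$ throughout. Then $E(H)$ can be approached arbitrarily closely from any $X(0)\succ0$, using positive definite controls and keeping $X\succ0$.

To see this, first apply the control $I$. It gives $E(t)=TE(0)T$, where $T=e^{-t}I$ for GWS and $T=e^{-2t\Gamma}$ for GNWS. Thus $X=TX(0)T+C-TCT\succ0$ and $E\to0$. Zero is the equilibrium of every positive diagonal control, so Lemma 1 applies.

Define the matrix of order $K-1$
$$\Xi_{ij}=q_{iK}+q_{jK}-q_{ij},\qquad i,j<K.$$
This is the matrix used in Schoenberg's test for squared Euclidean distances [9].

**Lemma 2** *If $H'\oplus1$ is accessible and $\Xi\circ H'$ has a negative eigenvalue, then the conclusions of Theorem 2 hold.*

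*Proof.* The equilibrium $E^0=E(H'\oplus1)$ has zero last row and column, so it is also an equilibrium for $H'\oplus0$. Choose $\kappa>0$ so that $C+E\succeq cI$ whenever $E$ is within $5\kappa$ of $\{E^0+Y:Y\succeq0\}$.

Take a small vector $u$ with $u^T(\Xi\circ H')u<0$, and set
$$H_u=[\,I,\,-u\,]^TH'\,[\,I,\,-u\,].$$
Its kernel is spanned by the unit vector $v$ proportional to $(u,1)$. Put $V=vv^T$. Expansion gives
$$\mu:=v^T(Q\circ H_u)v=-\frac{u^T(\Xi\circ H')u}{1+|u|^2}>0.$$

On symmetric matrices, the map $\mathcal L(Y)=YH_u+H_uY$ is self-adjoint for the Frobenius inner product, and its kernel is $\mathbb RV$. With $\rho=\mu/\|V\|_*^2$, the matrix $Q\circ H_u-\rho\,(V_{ij}/m_{ij})$ is orthogonal to $V$. It therefore equals $\mathcal L(E_u)$ for a unique $E_u\perp V$. Consequently,
$$E(t)=E_u+\rho tV \tag{7}$$
solves (4) with $H=H_u$.

As $u\to0$, the rank of $\mathcal L$ stays constant, so $E_u\to E^0$. Fix a sufficiently small $u$, steer close to $E^0$, and then apply $H_u$ forever. By (5), the state remains within $\kappa/2$ of $E^0+\rho tV$, with $t$ counted from the switch. Hence $X\succeq cI$ and $X$ grows linearly. Formula (6) gives the first conclusion.

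For the second, consider $H_u+\delta V$. The corresponding map $\mathcal L$ has eigenvector $V$ with eigenvalue $2\delta$, and it is uniformly invertible on $V^\perp$. Therefore
$$E(H_u+\delta V)=F_{u,\delta}+\lambda(\delta)V,\qquad\lambda(\delta)=\frac{\mu}{2\delta}+O(1),$$
where $F_{u,\delta}\to E^0$ as $(u,\delta)\to0$. Choose $u$ and then $\delta_0$ so small that $\|F_{u,\delta}-E^0\|_*<\kappa$ and $\lambda(\delta)>0$ for $0<\delta\le\delta_0$.

Run the preceding construction until $\rho t=\lambda(\delta_0)$. On this finite interval, replace $H_u$ by a fixed positive definite matrix so close to it that the state changes by less than $\kappa/2$. The state ends within $2\kappa$ of $E(H_u+\delta_0V)$. Use Lemma 1 to lower $\delta_0$ to any desired $\delta$, and hold that value.

Throughout, $X\succeq cI$, $\|X\|=O(1/\delta)$, $\|H\|=O(1)$ and $H\succeq c\delta I$. Thus (6) has trace bounded independently of $\delta$ and satisfies $R\succeq c\delta^2I$, while $\lim\eta\ge c/\delta^2$. Take $\delta$ proportional to $\sqrt\epsilon$. ∎

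When $p>1$, a diagonal $H'$ cannot satisfy Lemma 2. We use a correlated control with widely separated scales.

**Lemma 3** *Let $p>1$. The conclusions of Theorem 2 hold if the matrix*
$$\Xi+2\operatorname{diag}\Big(0,\ \frac{q_{12}q_{2K}}{C_{22}},\ \ldots,\ \frac{q_{1,K-1}q_{K-1,K}}{C_{K-1,K-1}}\Big) \tag{8}$$
*has a negative eigenvalue.*

*Proof.* For $1<k<K$, choose $s_k>q_{1k}/C_{kk}$. Put
$$w_\theta=(1,\theta,\ldots,\theta)^T,\qquad\Sigma_\theta=w_\theta w_\theta^T+\operatorname{diag}(0,s_2,\ldots,s_{K-1}).$$
If the $s_k$ are close enough to their lower bounds, $\Xi\circ\Sigma_1$ has a negative eigenvalue. Let $\Delta=\operatorname{diag}(\delta,\ldots,\delta^{K-1})$ and $H'_\theta=\Delta\Sigma_\theta\Delta$. Then $H'_0$ is diagonal, and $\Xi\circ H'_1$ is congruent to $\Xi\circ\Sigma_1$. It remains to prove accessibility for small $\delta$.

Let $E'$ and $Q'$ be the leading blocks of $E(H'_\theta\oplus1)$ and $Q$. For $F=\Delta^{-1}E'\Delta$, the equilibrium equation reads
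$$F\Sigma_\theta+\Sigma_\theta F^T=Q'\circ\Sigma_\theta,\qquad F_{ij}=\delta^{2(j-i)}F_{ji}\quad(j>i).$$
This is a square linear system for the lower triangle of $F$, with coefficients continuous in $(\delta,\theta)$. At $\delta=0$, $F$ is lower triangular. With the Cholesky factorization $\Sigma_\theta=TT^T$, the system becomes
$$T^{-1}FT+(T^{-1}FT)^T=T^{-1}(Q'\circ\Sigma_\theta)T^{-T},$$
which is uniquely solvable. The rows of $T^{-1}$ are $e_1^T$ and $(e_k-\theta e_1)^T/\sqrt{s_k}$. Comparing diagonals gives $F_{11}=0$ and $F_{kk}=-\theta^2q_{1k}/s_k>-C_{kk}$.

As $\delta\to0$, $F$ converges to this solution uniformly in $\theta\in[0,1]$. Also, $E'_{ij}=\delta^{i-j}F_{ij}\to0$ for $i>j$. Hence $C+(E'\oplus0)\succ0$ along the whole path when $\delta$ is small, and Lemma 2 applies. ∎

*Proof of Theorem 2.* (a) Apply Lemma 2 with $H'=I$, since $\Xi_{ii}=2q_{iK}<0$.

(b) Put $\alpha_i=a_i-a_K$ and $\beta_i=b_i-b_K$. Then $\Xi=-\alpha\beta^T-\beta\alpha^T$. Half the quadratic form of (8) at $u$, minimized over $u_1$, is
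$$\sum_{1<k<K}\frac{q_{1k}q_{kK}}{a_kb_k}u_k^2-\frac1{4q_{1K}}\Big(\sum_{1<k<K}z_ku_k\Big)^2,\qquad z_k=\alpha_1\beta_k-\beta_1\alpha_k.$$
By the Cauchy–Schwarz inequality, this takes a negative value exactly when
$$\sum_{1<k<K}\tau_k>4,\qquad\tau_k=\frac{a_kb_kz_k^2}{q_{1k}q_{kK}q_{1K}}.$$
It suffices to find a labeling for which every $\tau_k\ge(1+r)^2/(4r)=p^2/(4(p-1))$.

Exchanging $A$ and $B$ preserves $Q$, $C$ and $\tau_k$, and replaces $r$ by $1/r$. The desired bound is also unchanged, so assume $0<r\le1$. Label the two smallest $b_i$ as $b_1$ and $b_K$. Fix $k$ and scale so that $a_k=b_k=1$, which does not change $\tau_k$.

The three points $(b_i,a_i)$, $i\in\{1,k,K\}$, lie on a strictly convex curve and are not collinear. They therefore lie on a curve $(a-a_*)(b-b_*)=\chi$. Here $\chi\ne0$, because no two points share a coordinate. Let $\tilde b_i=b_i-b_*$, and let $\mathcal V$ be the Vandermonde determinant of $b_1,b_k,b_K$. Then
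$$q_{ij}=\frac{\chi(b_i-b_j)^2}{\tilde b_i\tilde b_j},\qquad z_k=\pm\frac{\chi\mathcal V}{\tilde b_1\tilde b_k\tilde b_K},\qquad\text{so}\quad\tau_k=\frac1\chi>0.$$

The function $f(b)=(b^{-r}-a_*)(b-b_*)$ equals $\chi$ at three points of $(0,1]$. By Rolle's theorem, $f'$ has two zeros in $(0,1)$, and between them lies a zero $\xi$ of
$$f''(b)=-rb^{-r-2}[(1-r)b+(1+r)b_*].$$
Thus $b_*=-\xi(1-r)/(1+r)$, which gives $1\le1-b_*\le2/(1+r)$. Moreover, $f''\le0$ on $[\xi,1]$, so $f'(1)\le0$. This says that $1-a_*\le r(1-b_*)$. Hence
$$\chi=f(1)\le r(1-b_*)^2\le\frac{4r}{(1+r)^2},$$
as required.

(c) Write $q_{ij}=q(b_i,b_j)$, and define
$$\phi(b)=q(1,b),\qquad\psi(b)=\lim_{b'\to b}\frac{q(b',b)}{(b'-b)^2}.$$
Take $b_2=1$ and $b_K=b\neq1$. As $b_1\to b$, the leading $2\times2$ minor of (8), divided by $(b_1-b)^2$, tends to
$$4\psi\phi(1+\phi)-(\phi')^2. \tag{9}$$
It suffices to make (9) negative. The remaining weights are arbitrary.

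For GWS, $\phi=(b^{-r}-1)(1-b)$ and $\psi=rb^{-r-1}$. As $b\to0$, the two terms of (9) are asymptotic to $4rb^{-3r-1}$ and $r^2b^{-2r-2}$. The second dominates if $r<1$. The case $r>1$ follows by exchanging $A$ and $B$.

For GNWS, $\phi=(1-b)(1-b^r)/(1+b^r)$ and $\psi=r/(2b)$. For $0<r<1/2$, the two terms are asymptotic to $4r/b$ and $4r^2b^{2r-2}$, and again the second dominates. ∎

### 2.2. Exponents That Exclude Runaway

We now prove the converse entries of the table.

**Theorem 3** *The following hold for every $D$, every input and every $W(0)$.*

*(a) For either rule, $W$ is bounded if $p=1$, or if $K=2$ and $p>1$.*

*(b) For GNWS with $p\ge3/2$, $\|W(t)\|^2=O(\sqrt t)$. If $R(t)\succeq\epsilon I$, then $\limsup\eta=O(\epsilon^{-2/3})$.*

*(c) For GWS with $p=2$ and $K=3$, $\|W(t)\|^2=o(t)$.*

*Proof.* From (4),
$$\frac12\frac d{dt}\|E\|_*^2=\operatorname{tr}[H(Q\circ E-2E^2)]. \tag{10}$$

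(a) If $p=1$, then $Q=0$. Let $K=2$ and $p>1$. The matrix $2E^2-Q\circ E$ has the same diagonal as $2E^2$, and its off-diagonal entry is $E_{12}(2\operatorname{tr}E-q_{12})$. If $\operatorname{tr}E\ge q_{12}/4$, this entry is no larger in modulus than that of $2E^2$. The matrix is then positive semidefinite, and (10) is nonpositive. The remaining states with $C+E\succeq0$ form a bounded set.

(b) We have $q_{ij}=b_i+b_j-2\pi_{ij}$, where
$$\pi_{ij}=\frac{b_i\gamma_j+b_j\gamma_i}{\gamma_i+\gamma_j}=\sqrt{b_ib_j}\,\frac{\cosh((1-r)(t_i-t_j))}{\cosh(r(t_i-t_j))},\qquad t_i=\tfrac12\log b_i.$$
The function $\cosh(\kappa t)/\cosh t$ is positive definite for $|\kappa|\le1$ [10, Ch. 5]. Since $r\ge1/2$, it follows that $(\pi_{ij})\succeq0$. Also, $Q\circ E=Q\circ X$. By the Schur product theorem, (10) is at most
$$2\operatorname{tr}(BXH)-2\operatorname{tr}(EHE).$$
For $H=hh^T$, this equals
$$6(Bh)^TXh-2|Xh|^2-2|Bh|^2\le7\bar b^2|h|^2-|Xh|^2.$$
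Decompose $R$ into rank-one terms $xx^T$, and put $h=W^Tx$ and $Z=WW^T$. We obtain
$$\frac12\frac d{dt}\|E\|_*^2\le\operatorname{tr}[R(7\bar b^2Z-Z^3)]\le O(1)-\frac12\operatorname{tr}(RZ^3).$$
Both claims follow.

(c) Here $B=A^{-1}$. By (3), $s=\int_0^t\operatorname{tr}H=O(t)$. Use $s$ as time, so that $\operatorname{tr}H=1$ and
$$\frac d{ds}\operatorname{tr}X=2-2\operatorname{tr}(XH)\le2.$$
If $s$ stays bounded, so does $X$. Otherwise, we must prove $\operatorname{tr}X=o(s)$.

For a subspace $U\subseteq\mathbb R^3$, let $A_U,B_U$ be the compressions of $A,B$ to $U$. Consider operators $X,H\succeq0$ on $U$, with $\operatorname{tr}H=1$, that satisfy
$$\dot X=A_UHB_U+B_UHA_U-XH-HX,\qquad\int_0^s\operatorname{tr}(XH)\le(1-\kappa)s \tag{11}$$
for some $\kappa>0$.

*Step 1: reduction of dimension.* Suppose that $(X_n,H_n)$ satisfy (11) for $0\le s\le n$, with fixed $U$ and $\kappa$, and that $\operatorname{tr}X_n(0)\to\infty$. We claim that (11) has a solution for all $s\ge0$ on a nonzero proper subspace of $U$.

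The matrices $Y_n=(I+X_n)^{-1}$ are bounded and satisfy
$$\dot Y=\Theta Y+Y\Theta^T,\qquad\Theta=H-\tfrac12Y(A_UHB_U+B_UHA_U+2H).$$
Along a subsequence, $Y_n\to Y$ locally uniformly and $H_n\to H$ weak-*. The limit satisfies the same equation, and $Y(0)$ is singular. For every $\delta>0$, passage to the limit gives
$$\int_0^s\operatorname{tr}[(Y+\delta I)^{-1}H]\le(2-\kappa)s.$$
Letting $\delta\to0$ shows that $H$ vanishes on $\ker Y$ almost everywhere. The kernel of $Y$ is transported by $\dot v=-\Theta^Tv$, and on that kernel $\Theta^Tv=Hv=0$. So the kernel is constant. Its orthogonal complement is nonzero, because $\operatorname{tr}H=1$. On that complement, $X=Y^{-1}-I$ satisfies (11), the inequality following by monotone convergence.

Now suppose that the original solution has $\limsup\operatorname{tr}X/s>2\kappa>0$. Then $f(s)=\operatorname{tr}X-2\kappa s$ is unbounded above, and $f'\le2$. For large $n$, start from the last time at which $f=n$ before $f$ first reaches $3n$. These shifted solutions satisfy the hypotheses of Step 1. It remains to exclude global solutions of (11) in dimensions one and two.

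*Step 2: dimension one.* Here $\dot X=2(A_UB_U-X)$, and $A_UB_U\ge1$ by the Cauchy–Schwarz inequality. This contradicts the inequality in (11).

*Step 3: dimension two.* Put $P=A_U$. The Schur complement formula gives $B_U=P^{-1}+ww^T$ for some vector $w$. Define $\ell(H)=-w^TPHw$. Taking traces in (11) yields
$$\operatorname{tr}X(s)-\operatorname{tr}X(0)\ge2\kappa s-2\int_0^s\ell(H). \tag{12}$$
The integral $\int_0^s(1-\kappa/2-\operatorname{tr}(XH))$ tends to infinity. Let $s_n$ be the last time at which it equals $n$. The solutions shifted by $s_n$ satisfy (11) with $\kappa/2$, so Steps 1 and 2 force $X(s_n)$ to be bounded. By (12), $\int_0^{s_n}\ell(H)\to\infty$. In particular, $w\ne0$. We obtain a contradiction by bounding this integral from above.

On the plane of symmetric matrices $J$ with $\operatorname{tr}J=1$, let
$$k(J)=\frac{\det(PJ+JP)}{\det P}=4J_{11}J_{22}-\frac{(P_{11}+P_{22})^2}{P_{11}P_{22}}J_{12}^2,$$
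where the entries refer to an eigenbasis of $P$. This function is concave. If $k(J)>0$, then $PJ+JP$ is definite. It is positive definite, because $\operatorname{tr}[P^{-1}(PJ+JP)]=2$, and hence $\ell(J)<0$. Thus $k\le0$ wherever $\ell\ge0$.

The affine function $\ell$ is nonconstant on the plane, since $Pww^T+ww^TP$ has positive trace and nonpositive determinant. Convex duality therefore supplies $\lambda\ge0$ with $k+\lambda\ell\le0$ on the whole plane. For $J\succeq0$, it follows that
$$\operatorname{tr}[(I-J)PJB_U]=k(J)-2\det J-\ell(J)-w^TJPJw\le-(1+\lambda)\ell(J). \tag{13}$$

Solve $\dot J=J-H$ backward from $J(s_n)=I/2$. Then $J(s)$ is an average of positive semidefinite matrices of trace one, so $0\preceq J\preceq I$. For $2\times2$ matrices of trace one,
$$HJ+JH=H+J-(1-\operatorname{tr}(HJ))I.$$
This identity gives
$$\frac d{ds}\operatorname{tr}[(I-J)X]=2\operatorname{tr}[(I-J)PHB_U]-(1-\operatorname{tr}(HJ))\operatorname{tr}X,$$
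in which $1-\operatorname{tr}(HJ)\ge0$. Substitute $H=J-\dot J$ in the first term, and observe that
$$\operatorname{tr}[(I-J)P\dot JB_U]=\frac d{ds}\Big[\operatorname{tr}(PJB_U)-\tfrac12\operatorname{tr}(JPJB_U)\Big]$$
is the derivative of a bounded function. So is $\ell(J)-\ell(H)=\ell(\dot J)$. Integrating and using (13), we get
$$0\le\tfrac12\operatorname{tr}X(s_n)\le O(1)-2(1+\lambda)\int_0^{s_n}\ell(H)$$
uniformly in $n$. This is the required contradiction. ∎

The undecided cases mark an exact limit of our construction. Uhlmann and Wang [11] proved that $(P\circ P^{-1})^{-1}$ is entrywise nonnegative for every real positive definite $P$ of order at most six. They had earlier found a counterexample of order seven [12].

Suppose that GWS with $p=2$ has a solution (7) with $\rho>0$ and $X\succeq0$. Express all matrices in an eigenbasis of $H_u$ that contains $v$, and let $y$ be the vector of eigenvalues of $H_u$. The diagonal of the Gram equation shows that $(A\circ A^{-1})y$ is nonnegative, and positive in the position of $v$. For $K\le6$, their theorem makes the eigenvalue belonging to $v$ positive, although $H_uv=0$. Thus solutions of the form (7) cannot settle $p=2$, $4\le K\le6$.

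## 3. EXAMPLE: A SLOWLY ROTATING SOURCE

The inputs in Section 2.1 depend on the rule and on $W(0)$. In two dimensions, one elementary input works for all GWS rules with $p\ne1$.

**Theorem 4** *Let $N=K=2$ and $R=xx^T$, where $x=(\cos\theta(t),\sin\theta(t))^T$. Assume that $\omega=\dot\theta$ is positive and continuously differentiable, with*
$$\omega\to0,\qquad\dot\omega/\omega\to0,\qquad\int_0^\infty\omega^2dt=\infty.$$
*For every $D$ and every $W(0)\in S$, the GWS solution is unbounded if $p<1$, and has $\inf_t|\det W(t)|=0$ if $p>1$.*

One may take $\theta(t)=\sqrt{1+t}$.

*Proof.* We first show that $W$ cannot stay in a compact set of invertible matrices. Suppose that it does. Let $x^\perp=(-\sin\theta,\cos\theta)^T$, $h=W^Tx$, $g=W^Tx^\perp$ and $\sigma=h^Tg$. Then
$$\dot h=\Gamma(B-|h|^2I)h+\omega g,\qquad\dot g=-\sigma\Gamma h-\omega h.$$
The first equation is a vanishing perturbation of a gradient system with the five equilibria $0,\pm\sqrt{b_i}e_i$. A bounded solution of such a system converges to an equilibrium [13, Cor. 6.6]. The limit is nonzero, so after relabeling $h\to\pm\sqrt{b_1}e_1$. Consequently, $|g_2|$ is eventually bounded away from zero.

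We use the following fact twice. If $z$ is bounded and
$$\dot z=-(\alpha+o(1))z+(\beta+o(1))\omega,\qquad\alpha\ne0,$$
then $z/\omega\to\beta/\alpha$. Indeed, $\zeta=z/\omega$ grows subexponentially and satisfies $\dot\zeta=-(\alpha+o(1))\zeta+\beta+o(1)$. Variation of constants gives the limit, with integration from $+\infty$ when $\alpha<0$.

The ratio $y=h_2/g_2$ tends to zero and satisfies
$$\dot y=[\gamma_2(b_2-|h|^2)+y(\gamma_2\sigma+\omega)]\,y+\omega.$$
Hence $y/\omega\to1/(\gamma_2(b_1-b_2))$. This gives $h_2=O(\omega)$ and, from the equation for $h_2$, $\dot h_2=o(\omega)$. Using $\dot h_1\to0$ and $g_1=(\sigma-h_2g_2)/h_1$, we find
$$\dot\sigma=-(\gamma_1b_1+o(1))\sigma-(b_1+o(1))\omega.$$
Thus $\sigma/\omega\to-1/\gamma_1$, and
$$\frac d{dt}\log|g_2|=-y(\gamma_2\sigma+\omega)=\Big(\frac{a_1-a_2}{b_1-b_2}+o(1)\Big)\omega^2.$$
For $p\ne1$, the integral of the right side diverges, a contradiction.

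If $p>1$, then $W$ is bounded by Theorem 3(a), so $\inf|\det W|=0$.

If $p<1$, relabel so that $b_1>b_2$. Then $\kappa=-q_{12}$ lies in $(0,a_1b_1)$. By (4), $Y=E+\kappa e_1e_1^T$ satisfies
$$\dot Y=2\kappa H_{11}e_1e_1^T-YH-HY,\qquad Y(0)\succeq0.$$
So $Y\succeq0$, and $X\succeq\operatorname{diag}(a_1b_1-\kappa,a_2b_2)\succ0$ for all $t$. The smallest singular value of $W$ stays away from zero, and $W$ must be unbounded. ∎

## 4. CONCLUSIONS

The orthogonality error identified in [1] can accumulate at the largest possible rate under a bounded input. With seven or more components, this happens to every GWS rule except Xu's, whatever the weights. In all cases of Theorem 2, requiring $R(t)\succeq\epsilon I$ leaves a worst-case error of exact order $1/\epsilon$. For $K\ge3$ and $p\ne1$, normalization excludes runaway for all weights exactly when $p\ge3/2$.

We have not decided runaway for GWS with $p=2$ and $4\le K\le6$. Nor have we shown that the sublinear bounds in Theorem 3(b) and (c) improve to boundedness when $K\ge3$.
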